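# A Short Proof of Path Differentiability for Optimal Control of Stationary Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed Moreau-Yosida approximations of an optimal control problem for an elliptic obstacle problem are considered. Kunisch and Wachsmuth proved that, near a strict local solution and for large regularization parameter, their solutions form a unique, locally Lipschitz and differentiable path, provided that a second-order condition and a sign condition on the adjoint states hold. A short, self-contained proof is given under the same hypotheses. It shows that an exponential of the reduced cost is uniformly convex on a ball that does not depend on the parameter.

**Keywords.** Variational inequalities, optimal control, regularization, path-following, sensitivity equation, convexification.

# 1 Introduction, problem statement, regularization

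This note concerns the optimal control problem

$$
\text{(P)}\qquad
\begin{cases}
\min\ J(y,u)=g(y)+j(u)\quad\text{over } u\in L^2(\Omega),\ \text{subject to}\\
y\in K,\qquad a(y,\phi-y)\ge (u,\phi-y)\quad\text{for all }\phi\in K,
\end{cases}
$$

where $K=\{v\in H_0^1(\Omega): v\le\psi\}$ and $a(v,w)=\langle Av,w\rangle$ is the form of an elliptic operator $A$. For $c>0$ it is approximated by

$$
(\mathrm P_c)\qquad \min\ J(y,u)\quad\text{subject to}\quad Ay+f_c(y)=u,\quad y\in H_0^1(\Omega),
$$

with

$$
f_c(y)=\max{}_c\big(\bar\lambda+c(y-\psi)\big).
$$

Here $0\le\bar\lambda\in L^\infty(\Omega)$ is fixed and $\max_c$ is a smoothing of $x\mapsto x^+=\max(0,x)$. Primes on $f_c$ denote pointwise derivatives in $y$, and $\partial_c$ is the derivative in $c$ at fixed $y$. The optimality system of $(\mathrm P_c)$ reads

$$Ay+f_c(y)=u,\tag{1.1a}$$

$$A^*p+f_c'(y)p+g'(y)=0,\tag{1.1b}$$

$$j'(u)-p=0.\tag{1.1c}$$

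Path-following methods track a solution $(y_c,u_c,p_c)$ of (1.1) as $c\to\infty$. Since $(\mathrm P_c)$ need not be convex, the existence of a regular path requires proof. Kunisch and Wachsmuth [11, Theorems 2.4, 3.6 and 4.2] showed that near a strict local solution of (P), and for large $c$, the path is unique, continuous, locally Lipschitz and differentiable. Their hypotheses are a second-order condition and a sign condition, restated as Assumptions 1 and 2 below. Our purpose is to give a simpler proof of these three theorems.

Paths of this kind were analyzed for the obstacle problem itself in [8]. For the control problem we refer to [9] for regularization, to [12, 4] for second-order conditions, and to [14] for convergence rates. A criterion for global optimality and uniqueness in discretized penalized problems is given in [1].

The only earlier proof of the result that we know is the one in [11]. It obtains uniqueness by a compactness argument at a maximum of the cost between two minimizers, and continuity by way of the value function. It takes the convergence of minimizers and a coercivity estimate along the path from [12]. Lipschitz continuity then requires four lemmas and a series of remainder estimates. Finally, an auxiliary linear-quadratic problem prepares the use of an implicit function theorem.

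We work instead with the reduced cost $F_c$ and prove one inequality,

$$F_c''(u)(h,h)+N\big(F_c'(u)h\big)^2\ge N^{-1}\|h\|_{L^2}^2,$$

for a fixed $N$, all large $c$, and all controls $u$ in a fixed ball. Up to a positive factor, its left-hand side is the second derivative of $e^{NF_c}$. Convexity of this function gives existence and uniqueness of the minimizer. At the minimizer the square vanishes, so the same inequality allows us to apply the classical implicit function theorem. Continuity and Lipschitz continuity follow from the resulting $C^1$ regularity and need no separate proofs.

The individual devices are known. Convexification by an exponential is Avriel's $r$-convexity [3], see also [13]. Adding a large multiple of a squared constraint to a quadratic form is the Finsler-Debreu argument [5], see [7] for Hilbert spaces. The passage to weak limits in Lemma 2.2 is adapted from the proof of [11, Theorem 2.4], and the last step in [11] is also an implicit function theorem. Our contribution is to combine these devices in one estimate that is uniform in $c$ and also holds at non-stationary controls. No result of [11] or [12] is used.

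The rest of this section collects the assumptions and some elementary properties of $(\mathrm P_c)$. Section 2 contains the convexity estimate, and Section 3 the theorem on the path.

## Standing assumptions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and identify this space with its dual.

- **(A.i)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain that is of class $C^{1,1}$ or is convex and polygonal.
- **(A.ii)** $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+\sum_ja_j\partial_jy+a_0y$. The matrix $(a_{ij})$ is symmetric, Lipschitz continuous on $\bar\Omega$ and uniformly positive definite, and $a_j,\partial_ja_j,a_0\in L^\infty(\Omega)$. For some $\nu>0$ we have $a(v,v)\ge\nu\|v\|_{H_0^1}^2$ on $H_0^1(\Omega)$.
- **(A.iii)** $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$, and $\psi\ge0$ on $\partial\Omega$.
- **(A.iv)** $g:L^2(\Omega)\to\mathbb R$ is of class $C^2$ and bounded below.
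- **(A.v)** $j:L^2(\Omega)\to\mathbb R$ is of class $C^2$ and bounded below, and $j(u)\to\infty$ as $\|u\|\to\infty$. If $u_k\rightharpoonup u$ and $j(u_k)\to j(u)$, then $u_k\to u$.

Let $Y=H^2(\Omega)\cap H_0^1(\Omega)$. Since $n\le3$, this space embeds into $L^\infty(\Omega)$. Apart from basic functional analysis we use three textbook facts.

1. For each $u\in L^2(\Omega)$ the variational inequality in (P) has a unique solution $S(u)$ [10, Chapter II, Theorem 2.1]. Note that $K$ contains $\min(0,\psi)$.
2. A Lipschitz continuous, strongly monotone map from a Hilbert space to its dual is bijective [15, Theorem 25.B].
3. If $v\in H_0^1(\Omega)$ and $\sum_{i,j}\partial_i(a_{ij}\partial_jv)\in L^2(\Omega)$, then $v\in Y$ [6, Theorems 2.2.2.3 and 3.2.1.2].

By the last two facts, $A+d$ and $A^*+d$ are isomorphisms from $Y$ onto $L^2(\Omega)$ whenever $0\le d\in L^\infty(\Omega)$.

## Assumptions on the smoothing of max

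- **(B.i)** The map $(c,x)\mapsto\max_c(x)$ is of class $C^2$ on $(0,\infty)\times\mathbb R$.
- **(B.ii)** $\max_c(x)=x^+$ for $|x|\ge 1/(2c)$.
- **(B.iii)** $\max_c''\ge0$.

These conditions imply

$$0\le\max{}_c'\le1,\qquad\text{and}\qquad x^+\le\max{}_c(x)\le(x+1)^+\ \text{ if }c\ge1.\tag{1.2}$$

All of (A) and (B) is assumed in [11]. We do not need the further conditions imposed there, among them $A\psi\in L^\infty(\Omega)$ and the quantitative bounds on the higher and $c$-derivatives of $\max_c$.

## 1.1 Preliminary results for the regularized problem

The three results below are of a standard nature. We include proofs to keep the argument self-contained.

**Lemma 1.1.** *For $c>0$ and $u\in L^2(\Omega)$, equations (1.1a) and (1.1b) have unique solutions $y=S_c(u)$ and $p=P_c(u)$ in $H_0^1(\Omega)$, and both lie in $Y$. As functions of $(c,u)$, the state $S_c(u)\in Y$ and the reduced cost*

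$$F_c(u):=J(S_c(u),u)$$

*are of class $C^2$, and $P_c(u)\in Y$ is of class $C^1$. If $h\in L^2(\Omega)$ and $z\in H_0^1(\Omega)$ solves $Az+f_c'(y)z=h$, then*

$$F_c'(u)h=g'(y)z+j'(u)h=(j'(u)-p,h),\tag{1.3}$$

$$F_c''(u)(h,h)=g''(y)(z,z)+j''(u)(h,h)+(f_c''(y)p,z^2).\tag{1.4}$$

*Proof.* By (1.2), the map $y\mapsto Ay+f_c(y)$ is Lipschitz continuous and strongly monotone from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$. Hence (1.1a) has a unique solution. It lies in $Y$ because $u-f_c(y)\in L^2(\Omega)$.

The second derivatives of $(c,x)\mapsto\max_c(x)$ are uniformly continuous on compact sets, and $\bar\lambda$ and $\psi$ are bounded. Thus Taylor's formula shows that $(c,y)\mapsto f_c(y)$ is $C^2$, and $(c,y)\mapsto f_c'(y)$ is $C^1$, from $(0,\infty)\times Y$ to $L^\infty(\Omega)$. Since $A+f_c'(y):Y\to L^2(\Omega)$ is an isomorphism, $S_c(u)$ is $C^2$ by the implicit function theorem. So is $F_c(u)$, and $P_c(u)=-(A^*+f_c'(y))^{-1}g'(y)$ is $C^1$.

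Differentiating (1.1a) shows that $S_c'(u)h=z$ and that $w=S_c''(u)(h,h)$ satisfies $Aw+f_c'(y)w=-f_c''(y)z^2$. By (1.1b),

$$g'(y)v=-(p,Av+f_c'(y)v)\qquad\text{for all }v\in Y.$$

Taking $v=z$ and $v=w$ and using the chain rule gives (1.3) and (1.4). □

By (1.3), system (1.1) is equivalent to $F_c'(u)=0$ with $y=S_c(u)$ and $p=P_c(u)$. Next comes the classical convergence of penalty approximations, compare [9] and [2, Proposition 2.14].

**Proposition 1.2.** *If $c_k\to\infty$ and $u_k\rightharpoonup u$ in $L^2(\Omega)$, then $y_k:=S_{c_k}(u_k)\to S(u)$ in $H_0^1(\Omega)$.*

*Proof.* Let $b=\|\bar\lambda\|_{L^\infty}+1$, $c\ge1$ and $\phi\in K$. Using (1.2) separately where $y\ge\psi$ and where $y<\psi$, we obtain the pointwise bound

$$f_c(y)(y-\phi)\ge f_c(y)(y-\psi)\ge c\big((y-\psi)^+\big)^2-b^2/c.$$

Testing (1.1a) with $y_k-\phi$ therefore gives

$$a(y_k,y_k-\phi)+c_k\|(y_k-\psi)^+\|^2\le(u_k,y_k-\phi)+b^2|\Omega|/c_k.\tag{1.5}$$

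Fixing $\phi$, we see that $\|y_k\|_{H_0^1}$ and $c_k\|(y_k-\psi)^+\|^2$ are bounded. So every subsequence has a further subsequence that converges to some $y\in K$, weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. Along it, the choice $\phi=y$ yields

$$\nu\|y_k-y\|_{H_0^1}^2\le(u_k,y_k-y)-a(y,y_k-y)+b^2|\Omega|/c_k\to0.$$

Passing to the limit in (1.5) gives $a(y,y-\phi)\le(u,y-\phi)$ for all $\phi\in K$. Hence $y=S(u)$. □

**Lemma 1.3.** *The functional $j$ is weakly sequentially lower semicontinuous.*

*Proof.* Otherwise there are $u_k\rightharpoonup u$ with $\sup_kj(u_k)<j(u)$. By continuity, $\|u_k-u\|\ge\delta$ for some $\delta>0$. By the growth of $j$ and the intermediate value theorem, there are bounded $t_k\ge1$ such that $v_k=u+t_k(u_k-u)$ satisfies $j(v_k)=j(u)$. Since $v_k\rightharpoonup u$, (A.v) gives $v_k\to u$. This contradicts $\|v_k-u\|\ge\delta$. □

# 2 Localization and convexity

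From now on $(y^*,u^*)$ is a strict local solution of (P). Let $B_r$ denote the closed ball in $L^2(\Omega)$ with center $u^*$ and radius $r$. Fix $\rho>0$ such that

$$J(y^*,u^*)<J(S(u),u)\qquad\text{for all }u\in B_\rho\setminus\{u^*\}.\tag{2.1}$$

As in [11], the path is defined through the localized problems

$$(\mathrm P_c^\rho)\qquad\min\ F_c(u)\quad\text{over }u\in B_\rho.$$

We first show that their sublevel sets at height $F_c(u^*)$ shrink to $u^*$.

**Proposition 2.1.** *If $c_k\to\infty$, $u_k\in B_\rho$ and $F_{c_k}(u_k)\le F_{c_k}(u^*)$, then $u_k\to u^*$ in $L^2(\Omega)$.*

*Proof.* By passing to subsequences we may assume that $u_k\rightharpoonup u\in B_\rho$. Lemma 1.3 and Proposition 1.2 give

$$
\begin{aligned}
J(S(u),u)&\le g(S(u))+\liminf j(u_k)\le g(S(u))+\limsup j(u_k)\\
&=\limsup F_{c_k}(u_k)\le\lim F_{c_k}(u^*)=J(y^*,u^*).
\end{aligned}
$$

By (2.1), $u=u^*$ and equality holds throughout. Thus $j(u_k)\to j(u^*)$, and (A.v) yields strong convergence. □

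We now state the two hypotheses of [11].

**Assumption 1.** *(i) For some $\gamma>0$ we have $j''(u^*)(h,h)\ge\gamma\|h\|^2$ on $L^2(\Omega)$.*

*(ii) We have $g''(y^*)(z,z)+j''(u^*)(h,h)>0$ whenever $z\in H_0^1(\Omega)$ and $0\ne h\in L^2(\Omega)$ satisfy*

$$g'(y^*)z+j'(u^*)h=0\qquad\text{and}\qquad a(z,z)\le(h,z).\tag{2.2}$$

In [11] the inequality in (2.2) appears in the equivalent form $Az+\eta=h$, $\langle\eta,z\rangle\ge0$, with $\eta\in H^{-1}(\Omega)$.

**Assumption 2.** *There are $\rho_1\in(0,\rho)$ and $C_1>0$ such that, whenever $c>C_1$ and $\|u-u^*\|<\rho_1$, the functions $y=S_c(u)$ and $p=P_c(u)$ satisfy $p\ge0$ a.e. on $\{f_c''(y)>0\}$.*

This condition refers to all controls near $u^*$, optimal or not, which is also how it is used in the proof of [11, Theorem 2.4]. Together with (B.iii), it makes the last term in (1.4) nonnegative.

**Lemma 2.2.** *Under Assumptions 1 and 2 there is $N\ge1/\rho$ such that*

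$$F_c''(u)(h,h)+N\big(F_c'(u)h\big)^2\ge\frac1N\|h\|^2\tag{2.3}$$

*for all $c\ge N$, $u\in B_{1/N}$ and $h\in L^2(\Omega)$. Consequently, $e^{NF_c}$ is uniformly convex on $B_{1/N}$ for every $c\ge N$.*

*Proof.* Suppose that no such $N$ exists. Then for every large integer $k$, inequality (2.3) with $N=k$ fails for some $c_k\ge k$, $u_k\in B_{1/k}$ and $h_k$ with $\|h_k\|=1$. By Proposition 1.2, $y_k:=S_{c_k}(u_k)\to y^*$.

Let $z_k$ solve $Az_k+f_{c_k}'(y_k)z_k=h_k$. Since $f_{c_k}'\ge0$, we have $a(z_k,z_k)\le(h_k,z_k)$, so $z_k$ is bounded in $H_0^1(\Omega)$. Along a subsequence, $h_k\rightharpoonup h$ in $L^2(\Omega)$, and $z_k\to z$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. By weak lower semicontinuity,

$$\|h\|\le1\qquad\text{and}\qquad a(z,z)\le(h,z).$$

Put

$$Q_k=g''(y_k)(z_k,z_k)+j''(u_k)(h_k,h_k),\qquad L_k=g'(y_k)z_k+j'(u_k)h_k.$$

For large $k$, (1.3), (1.4) and Assumption 2 give

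$$Q_k+kL_k^2<1/k.$$

As $Q_k$ is bounded, $L_k\to0$. Hence $(z,h)$ satisfies (2.2).

Next, $j''(u_k)\to j''(u^*)$ in norm and $h_k\rightharpoonup h$, so

$$j''(u_k)(h_k,h_k)=j''(u^*)(h,h)+j''(u^*)(h_k-h,h_k-h)+o(1).$$

Moreover $\|h_k-h\|^2\to1-\|h\|^2$. By Assumption 1(i),

$$0\ge\limsup Q_k\ge g''(y^*)(z,z)+j''(u^*)(h,h)+\gamma\big(1-\|h\|^2\big).$$

If $h\ne0$, the right-hand side is positive by Assumption 1(ii). If $h=0$, then $a(z,z)\le0$ forces $z=0$, and the right-hand side equals $\gamma>0$. This contradiction proves (2.3).

Finally, for $c\ge N$ and $u\in B_{1/N}$,

$$\big(e^{NF_c}\big)''(u)(h,h)=Ne^{NF_c(u)}\Big(F_c''(u)(h,h)+N\big(F_c'(u)h\big)^2\Big)\ge e^{N\inf J}\|h\|^2,$$

and $\inf J>-\infty$ by (A.iv) and (A.v). □

# 3 Uniqueness and differentiability of the path

**Theorem 3.1.** *Suppose that (A), (B), (2.1) and Assumptions 1 and 2 hold. Then there are $C>0$ and $r\in(0,\rho]$ with the following properties.*

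*(a) For each $c>C$, problem $(\mathrm P_c^\rho)$ has exactly one global solution $u_c$. It satisfies $\|u_c-u^*\|<r$, and so it solves $(\mathrm P_c)$ locally. With $y_c=S_c(u_c)$ and $p_c=P_c(u_c)$, the triple $(y_c,u_c,p_c)$ is the only solution of (1.1) whose control lies in $B_r$.*

*(b) As $c\to\infty$, we have $u_c\to u^*$ in $L^2(\Omega)$ and $y_c\to y^*$ in $H_0^1(\Omega)$.*

*(c) The path $c\mapsto(y_c,u_c,p_c)$ is continuously Fréchet differentiable from $(C,\infty)$ to $Y\times L^2(\Omega)\times Y$. In particular, it is Lipschitz continuous on compact subsets of $(C,\infty)$, with values in $(H_0^1(\Omega)\cap L^\infty(\Omega))\times L^2(\Omega)\times H_0^1(\Omega)$.*

*(d) For $c>C$, the derivative $(\dot y_c,\dot u_c,\dot p_c)$ is the unique solution in $H_0^1(\Omega)\times L^2(\Omega)\times H_0^1(\Omega)$ of*

$$A\dot y_c+f_c'(y_c)\dot y_c+\partial_cf_c(y_c)=\dot u_c,\tag{3.1a}$$

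$$A^*\dot p_c+f_c'(y_c)\dot p_c+f_c''(y_c)p_c\dot y_c+\partial_cf_c'(y_c)p_c+g''(y_c)\dot y_c=0,\tag{3.1b}$$

$$j''(u_c)\dot u_c-\dot p_c=0.\tag{3.1c}$$

*Proof.* Take $N$ from Lemma 2.2 and set $r=1/N$. By Proposition 2.1 there is $C\ge N$ such that

$$c>C,\quad u\in B_\rho,\quad F_c(u)\le F_c(u^*)\qquad\Longrightarrow\qquad\|u-u^*\|<r.\tag{3.2}$$

(a) Let $c>C$. The function $e^{NF_c}$ is continuous and strictly convex on the weakly compact set $B_r$. So it has a unique minimizer $u_c$ there, which is also the unique minimizer of $F_c$ on $B_r$. In particular $F_c(u_c)\le F_c(u^*)$.

By (3.2), every $u\in B_\rho$ with $F_c(u)\le F_c(u_c)$ lies in the interior of $B_r$, and therefore equals $u_c$. Thus $u_c$ is the unique solution of $(\mathrm P_c^\rho)$, it is interior to $B_r$, and $F_c'(u_c)=0$. Conversely, any zero of $F_c'$ in $B_r$ is a stationary point of the convex function $e^{NF_c}$, and hence equals $u_c$.

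(b) Since $F_c(u_c)\le F_c(u^*)$, this follows from Propositions 2.1 and 1.2.

(c) Fix $c>C$. As $F_c'(u_c)=0$, inequality (2.3) becomes

$$F_c''(u_c)(h,h)\ge\frac1N\|h\|^2\qquad\text{for all }h\in L^2(\Omega).\tag{3.3}$$

So $F_c''(u_c)$ is an isomorphism of $L^2(\Omega)$. The map $(s,u)\mapsto F_s'(u)$ is $C^1$ by Lemma 1.1. The implicit function theorem gives a $C^1$ curve $s\mapsto v_s$, defined near $c$, with $v_c=u_c$ and $F_s'(v_s)=0$.

For $s$ close to $c$ we have $s>C$ and $v_s\in B_r$, so $v_s=u_s$ by (a). Hence $c\mapsto u_c$ is $C^1$, and by Lemma 1.1 so are $c\mapsto y_c$ and $c\mapsto p_c$. Lipschitz continuity on compact sets follows from the mean value inequality and the embedding $Y\hookrightarrow L^\infty(\Omega)$.

(d) Differentiating (1.1) along the path gives (3.1). The difference $(z,h,q)$ of two solutions of (3.1) satisfies

$$Az+f_c'(y_c)z=h,\qquad A^*q+f_c'(y_c)q=-f_c''(y_c)p_cz-g''(y_c)z,\qquad q=j''(u_c)h.$$

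Testing the first equation with $q$ and the second with $z$, we find

$$j''(u_c)(h,h)=(q,h)=-(f_c''(y_c)p_c,z^2)-g''(y_c)(z,z).$$

By (1.4) this means $F_c''(u_c)(h,h)=0$. Then (3.3) gives $h=0$, and so $z=q=0$. □

**Remark 3.2.** Parts (a) to (c) contain Theorems 2.4 and 3.6 of [11], and parts (c) and (d) contain Theorem 4.2. Estimate (3.3) is Lemma 3.5 there. As in [11], the threshold for $c$ is not explicit. Assumption 2 remains true when $C_1$ is increased, so a single constant can serve as $C_1,\dots,C_4$ of that paper.

**Remark 3.3.** The argument for (c) and (d) is local in $c$. It applies at any $c>0$ where a family of solutions of (1.1) has continuous controls and $F_c''(u_c)$ is coercive. In that case the identity $v_s=u_s$ follows from the local uniqueness in the implicit function theorem.
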